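\documentclass{article}

\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage[margin=1.2in]{geometry}
\usepackage{amsmath,amssymb,latexsym}

\def\bX{\mathbf{X}}
\def\bx{\mathbf{x}}
\def\bz{\mathbf{z}}
\def\bw{\mathbf{w}}
\def\bW{\mathbf{W}}
\def\eps{\varepsilon}
\def\heps{\hat{\varepsilon}}
\def\hnu{\hat{\nu}}
\def\sA{{\mathcal{A}}}
\def\sZ{{\mathcal{Z}}}
\def\rt{\rightarrow}

\title{A Direct Proof of Consistency for\\Generalized Resubstitution Error Estimators}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
We give a short proof of the consistency theorem of Ghane and Braga-Neto for generalized resubstitution error estimators. Their argument quotes the Vapnik-Chervonenkis (VC) theorem, which holds all of the difficulty. We start instead from the definition of VC dimension. If this dimension is $V$, then some pattern is missing on any $V+1$ points, and this can be expressed as the vanishing of a product of $V+1$ factors. Integrating the product bounds the largest deviation of the empirical measure by finitely many averages, and these tend to zero by a fourth-moment calculation. The proof needs no symmetrization, no Sauer-Shelah lemma, and no exponential inequality. The hypotheses and conclusions are those of the original theorem. In addition, the same proof applies to training data that are only $(V+4)$-wise independent.
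\end{abstract}

\section{Introduction}

The cheapest way to estimate the error of a classifier is to count its mistakes on the data used to train it. This estimate, known as {\em resubstitution}, tends to be too low, and smoothed versions of it, such as the posterior-probability \cite{LP} and bolstered \cite{BD} estimators, were designed to improve its accuracy. Ghane and Braga-Neto \cite{GB} placed these in a single family, called {\em generalized resubstitution}, in which the misclassification event is measured by an arbitrary data-dependent probability measure.

Their main result \cite[Thm~1]{GB} concerns the family $\sA$ of misclassification events of a classification rule. It says that the estimator is consistent and asymptotically unbiased whenever $\sA$ has finite VC dimension and the chosen measure approaches the standard empirical measure $\nu_n$ uniformly on $\sA$. The triangle inequality reduces this to the uniform law of large numbers
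\begin{equation}
  \sup_{A\in\sA}|\nu_n(A)-\nu(A)|\,\rt\,0\quad\textrm{a.s.},
\label{eq-ulln}
\end{equation}
where $\nu$ is the true distribution. In \cite{GB}, this law is obtained by quoting the VC theorem \cite{VC}. A simpler proof of their result must therefore be a simpler proof of (\ref{eq-ulln}).

The standard proof of (\ref{eq-ulln}) has four parts \cite{VC,Pollard,DGL}. One replaces $\nu$ by the empirical measure of a second sample; one exchanges points between the two samples at random; one shows that $\sA$ cuts out only polynomially many subsets of the combined sample, which is the Sauer-Shelah lemma \cite{Sauer,Shelah}; and one sums an exponential tail bound over those subsets. Streamlined versions work with expectations, and then recover almost sure convergence from a concentration inequality \cite{DL}. The variant in \cite{Catoni} also uses a second sample and a count of subsets. Adams and Nobel \cite{AN} found a different route, condensed by Kwapie\'n \cite{Kwapien}, which applies even to ergodic data. It treats countable families, and argues by contradiction through a double sequence of partitions and weak limits in $L^2$.

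In this paper, we replace the four parts by one integration and one fourth moment. The hypothesis on the VC dimension $V$ is used once, on $V+1$ points, and the subsets cut out by $\sA$ are never counted. Three of the ingredients are borrowed. The identity (\ref{eq-zero}) below is the one used in Smolensky's algebraic proof of the Sauer-Shelah lemma \cite{Smolensky}, where it is applied repeatedly to lower the degree of a polynomial. Setting aside the few training points that determine an event is the basic device of sample compression \cite{LW}. The fourth-moment proof of the strong law of large numbers is Cantelli's; see \cite[Sec.~6]{Billingsley}. The step that is new, to our knowledge, is to integrate (\ref{eq-zero}) against a power of the signed measure $\nu_n-\nu$, which removes the supremum over $\sA$.

\section{Definitions and Consistency}

In this section we fix the notation, state the theorem, and give its complete proof.

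Let $\sZ=R^d\times\{0,1\}$, and let $Z_i=(\bX_i,Y_i)$, $i\geq1$, be i.i.d.\ points of $\sZ$ with distribution $\nu$. An event is a Borel set $A\subseteq\sZ$, and $I_A$ is its indicator. From the training data $S_n=(Z_1,\ldots,Z_n)$, a classification rule produces a classifier $\psi_n$, with misclassification event $A_n=\{(\bx,y):\psi_n(\bx)\neq y\}$. We write $\sA$ for the family of all such events, over all sample sizes and all data. The standard empirical measure is $\nu_n=\frac1n\sum_{i=1}^n\delta_{Z_i}$, and a {\em generalized empirical measure} $\hnu_n$ is any random probability measure on $\sZ$ determined by $S_n$. The classification error, its plain resubstitution estimator, and its generalized resubstitution estimator are the random variables
\[
  \eps_n=\nu(A_n)\,,\qquad \heps^{\,r}_n=\nu_n(A_n)\,,\qquad \heps_n=\hnu_n(A_n)\,.
\]

The {\em pattern} of $A$ at $\bz=(z_1,\ldots,z_k)\in\sZ^k$ is the vector $(I_A(z_1),\ldots,I_A(z_k))$. A vector in $\{0,1\}^k$ is {\em missing} at $\bz$ if it is not the pattern of any $A\in\sA$. The {\em VC dimension} $V$ of $\sA$ is the largest length of a tuple at which nothing is missing.

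Suppose that $V<\infty$, and put $k=V+1$. At each $\bz\in\sZ^k$, choose a missing vector, flip all of its bits, and call the result $b(\bz)=(b_1(\bz),\ldots,b_k(\bz))$. The pattern of any $A\in\sA$ differs from the missing vector in some coordinate, and there it agrees with $b(\bz)$. Hence
\begin{equation}
  \prod_{i=1}^k\bigl(I_A(z_i)-b_i(\bz)\bigr)\,=\,0\,,\qquad\textrm{for all }A\in\sA\textrm{ and }\bz\in\sZ^k.
\label{eq-zero}
\end{equation}
(As in \cite{GB}, the measurability conditions of Pollard \cite{Pollard} are in force. Their only role in the proof is to let us take $b$ Borel; see the Appendix.)

\vspace{2ex}
\noindent
{\bf Theorem 1} (Ghane and Braga-Neto) {\it
Suppose that $\sA$ has finite VC dimension and that
\begin{equation}
  \sup_{A\in\sA}|\hnu_n(A)-\nu_n(A)|\,\rt\,0\quad\textrm{a.s.}
\label{eq-hyp}
\end{equation}
Then, whatever the distribution $\nu$, we have $\heps_n-\eps_n\rt0$ a.s.\ and $E[\heps_n]-E[\eps_n]\rt0$ as $n\rt\infty$.
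}

\vspace{1ex}
\noindent
{\bf Proof}. Let $\mu_n=\nu_n-\nu$ and $\lambda_n=(\nu_n+\nu)/2$, so that $|\mu_n|\leq2\lambda_n$ as measures. Below, $J$ ranges over the nonempty subsets of $\{1,\ldots,k\}$, and $b_J=\prod_{i\in J}b_i$. Expanding (\ref{eq-zero}) and integrating against the product measure $\mu_n^k$ gives
\begin{equation}
  \mu_n(A)^k\,=\,\sum_J(-1)^{|J|+1}\int b_J(\bz)\prod_{i\notin J}I_A(z_i)\;\mu_n^k(d\bz)\,.
\label{eq-expand}
\end{equation}
In the term indexed by $J$, let $j=\min J$. The product involving $A$ does not depend on $z_j$, so we may integrate over $z_j$ first and then bound that product by $1$. Writing $\bw\in\sZ^V$ for the other coordinates of $\bz$, and $B_J(\bw)=\{z_j:b_J(\bz)=1\}$, we obtain a bound in which $A$ does not appear:
\begin{equation}
  \sup_{A\in\sA}|\mu_n(A)|^k\,\leq\,2^V\sum_J R_{n,J}\,,\qquad\textrm{where}\quad
  R_{n,J}=\int|\mu_n(B_J(\bw))|\;\lambda_n^V(d\bw)\,.
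\label{eq-key}
\end{equation}

We claim that $R_{n,J}\rt0$ a.s.\ for each $J$. Given $S_n$, draw $\bW$ from $\lambda_n^V$: independently for each of the $V$ coordinates, a fair coin decides between the training point with a uniformly random index and a fresh point from $\nu$. With $B=B_J(\bW)$, we have $R_{n,J}=E[\,|\mu_n(B)|\mid S_n]$. Let $T$ be the sum of $I_B(Z_i)-\nu(B)$ over the indices $i\leq n$ that were not selected. At most $V$ indices were selected, so $n|\mu_n(B)|\leq V+|T|$.

Conditionally on the coins, the selected indices, and $\bW$, the event $B$ is fixed and the unselected points are still i.i.d.\ with distribution $\nu$. The terms of $T$ are then independent, centered, and bounded by $1$. In the expansion of $T^4$, only fourth powers and products of two squares can have nonzero mean, so $E[T^4]\leq n+3n(n-1)\leq3n^2$. By Jensen's inequality,
\begin{equation}
  E[R_{n,J}^4]\,\leq\,\frac{E[(V+|T|)^4]}{n^4}\,\leq\,\frac{8\,(V^4+3n^2)}{n^4}\,.
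\label{eq-fourth}
\end{equation}
Thus $\sum_nR_{n,J}^4$ has finite mean and is a.s.\ finite, which proves the claim.

The claim and (\ref{eq-key}) give (\ref{eq-ulln}). Together with (\ref{eq-hyp}), this yields
\[
  |\heps_n-\eps_n|\,\leq\,\sup_{A\in\sA}|\hnu_n(A)-\nu_n(A)|+\sup_{A\in\sA}|\mu_n(A)|\,\rt\,0\quad\textrm{a.s.}
\]
Since $|\heps_n-\eps_n|\leq1$, bounded convergence gives $E[\heps_n]-E[\eps_n]\rt0$. $\Box$

\vspace{2ex}
The family of half-lines $(-\infty,t]$ on the real line shows what the proof is doing. There $V=1$, and we may take $b(\bz)=(1,0)$ if $z_1\leq z_2$ and $b(\bz)=(0,1)$ otherwise. If $G(t)=\mu_n((-\infty,t])$ is the difference between the empirical and true distribution functions, then (\ref{eq-expand}) reads
\[
  G(t)^2\,=\,\int_{(-\infty,t]}\bigl(G(w)+G(w-)\bigr)\,dG(w)\,.
\]
This is integration by parts, and it bounds the maximum of $G^2$ by averages of $|G|$. Equation (\ref{eq-expand}) supplies such a formula for every family of finite VC dimension.

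\section{Extensions}

We record two further consequences of the argument. Neither is needed for Theorem~1.

\subsection{Limited Independence}

Theorem~1 remains true if each $Z_i$ has distribution $\nu$ and any $V+4$ of the $Z_i$ are independent. Indeed, (\ref{eq-key}) is deterministic, and independence entered only through the bound on $E[T^4]$. After conditioning on at most $V$ selected points, any four of the others are still independent with distribution $\nu$, and each term in the expansion of $T^4$ involves at most four of them.

\subsection{A Finite-Sample Bias Bound}

The second moment of $T$ is at most $n$, so $E[R_{n,J}]\leq(V+\sqrt n)/n\leq k/\sqrt n$. By (\ref{eq-key}), we have $E[\,|\heps^{\,r}_n-\eps_n|^k]\leq4^kk/\sqrt n$. Since $k^{1/k}<3/2$, it follows that, for every $n$ and $\nu$,
\begin{equation}
  |E[\heps_n]-E[\eps_n]|\,\leq\,E[\,|\heps_n-\heps^{\,r}_n|\,]+6\,n^{-1/(2V+2)}.
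\label{eq-rate}
\end{equation}
This bound requires only that any $V+2$ training points be independent. For i.i.d.\ data and $V\geq1$, its last term decays more slowly than the order $\sqrt{V\log n/n}$ given by the classical VC inequality. We do not recover that inequality, and Theorem~1 does not require it.

\section{Conclusions}

The consistency and asymptotic unbiasedness of generalized resubstitution were derived here directly from the definition of VC dimension. One missing pattern on each $(V+1)$-tuple is enough to bound the largest deviation over $\sA$ by average deviations over events that depend on only $V$ points. Such events are almost independent of the training data, so the elementary proof of the strong law of large numbers applies to them.

\section*{Appendix: Background on Measurability}

Any proof of Theorem~1 needs a measurability assumption on $\sA$: there are families of Borel sets of VC dimension one for which (\ref{eq-ulln}) fails \cite{BEHW,CFR}. We check here that the usual assumptions allow the map $b$ in (\ref{eq-zero}) to be Borel.

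For $s\in\{0,1\}^k$, let $P_s$ be the set of $\bz\in\sZ^k$ at which $s$ is the pattern of some $A\in\sA$. Since $k=V+1$, we have $\bigcap_sP_s=\emptyset$. If these sets are Borel, as they are for a countable family, then it suffices to choose at $\bz$ the lexicographically first $s$ with $\bz\notin P_s$.

Pollard's general condition is {\em permissibility} \cite[App.~C]{Pollard}: $\sA=\{A_\theta:\theta\in\Theta\}$, where $\Theta$ is an analytic subset of a compact metric space and $I_{A_\theta}(z)$ is jointly Borel in $(z,\theta)$. It holds whenever $\psi_n(\bx)$ is jointly Borel in $\bx$ and the data, since the data can serve as the index $\theta$. Under this condition each $P_s$ is analytic, being the projection of a relatively Borel subset of $\sZ^k\times\Theta$. Novikov's separation theorem \cite[Thm~28.5]{Kechris} states that countably many analytic subsets of a Polish space with empty intersection have Borel supersets with empty intersection. Using these supersets in place of the $P_s$ in the choice above makes $b$ Borel.

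Some treatments assume instead that the two-sample suprema used in symmetrization,
\[
  \Delta_m(u,v)\,=\,\sup_{A\in\sA}\Bigl|\sum_{i=1}^m\bigl(I_A(u_i)-I_A(v_i)\bigr)\Bigr|\,,\qquad u,v\in\sZ^m,\quad m\geq1,
\]
are Borel. This also suffices for Theorem~1, with $k=2V+4$. At each $\bz\in\sZ^k$ there is a nonconstant $s$ such that $s$ and its flip are both missing: concatenate a vector missing at the first $V+1$ points, the flip of one missing at the next $V+1$ points, and $(0,1)$. For any nonconstant $s$, with $p$ ones and $q$ zeros, let $u$ list $q$ times each $z_i$ with $s_i=1$, and let $v$ list $p$ times each $z_i$ with $s_i=0$. Then $s$ and its flip are both missing exactly when $\Delta_{pq}(u,v)<pq$, which is a Borel condition on $\bz$. Taking $b(\bz)$ to be the first such $s$ gives (\ref{eq-zero}), and the proof applies with $k-1$ in place of $V$.

\end{document}
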